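# Superlinear Growth of the Capacity of Lossless Cavities with Facing Surface Antennas

Claude

*Autonomous unpublished manuscript*

**Abstract** Ahmed, Rezaei and Loyka defined the capacity $C(T)$, over a time $T$ and under a mean square signal constraint, of a lossless cavity driven by Dirichlet data and observed on surface patches in white noise. We ask how $C(T)$ grows with $T$. Suppose that source and sensor have smooth nonnegative profiles with disjoint supports. Suppose also that they face each other: a shortest segment between the supports runs through the cavity and joins points where the profiles are positive. Then, in every bounded Lipschitz cavity in $R^3$,
$$cT(\log T)^{2/3}\le C(T)\le KT^3$$
for large $T$, and both orders occur. In particular the capacity per unit time is infinite. If such segments reach a part of the sensor of positive area, then $C(T)\ge cT^{9/7}$. These bounds also hold when the source is an interior current sheet. For a spherical sheet and a spherical sensor, both centered in the cavity, the growth exponent is $3$ in a ball, $3/2$ in a cube and $9/7$ in almost every rectangular box. In the last case we find the exact constant.

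**Key words:** Wave Equation, Dirichlet Source, Channel Capacity, Singular Values, Weyl Law.

**Subject Classification AMS(MOS):** 94A40, 35L05, 35P20, 47B06

## 1 Introduction

In [1] the capacity of a cavity is formulated on a fixed time interval $[0,T]$, and the question studied is whether a maximizing source exists. Shannon's capacity is the limit of $C(T)/T$, so it is natural to ask what this limit is. The classical theory of filtered Gaussian channels [2, Ch. 8] does not apply, because the transfer function of a lossless cavity has infinitely many real poles.

The closest work is that of Singh and Marzetta [3]. They study a lossless chamber with a resistive load, in a fixed band and under a constraint on delivered power, and find that the rate diverges with the load resistance. Finite window corrections to a finite rate are studied in [4], and bounds at a fixed frequency, in terms of spatial modes, in [5, 6]. We know of no earlier growth law in $T$ for the channel of [1].

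We show that for facing antennas the limit is infinite, and we determine the slowest and the fastest possible growth of $C(T)$. The reason is that the direct wave from source to sensor has a sharp front. This forces the cavity modes to carry an infinite total coupling, while Weyl's law limits the number of modes over which that coupling can be spread.

Section 2 describes the channel. Section 3 relates capacity to singular values and estimates the direct wave. Section 4 proves the general bounds (Theorem 4.3) and treats a noisy source (Theorem 4.4). Section 5 gives the exact growth laws, and Section 6 concludes.

**Some notations:** The positive constants $c,K$ may depend on the cavity, the antennas and the power, but not on $T$, frequencies or levels. We take $T\ge2$. For a measure $m$ on $R$, $\|m\|$ is its total variation and $\hat m(t)=\int e^{-i\omega t}dm(\omega)$.

For a bounded operator $F$, $\|F\|_2$ is the Hilbert–Schmidt norm and $n(u,F)$ is the rank of the spectral projection of $|F|$ on $(u,\infty)$. We use the standard inequalities
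$$n(u_1+u_2,F_1+F_2)\le n(u_1,F_1)+n(u_2,F_2),\qquad n(u,F)\le\|F\|_2^2/u^2. \tag{1}$$

Fix a real even $\eta\in C_c^\infty(-1,1)$ with $\hat\eta(\omega)=1+O(\omega^{20})$. Put $\eta_\Gamma(t)=\Gamma\eta(\Gamma t)$ and $m^\Gamma=\hat\eta(\cdot/\Gamma)\,m$.

## 2 Channel Dynamics

### 2.1 Boundary and Sheet Sources

Let $\Omega\subset R^3$ be a bounded Lipschitz domain, and take the wave speed to be one. The Dirichlet model of [1] acts on each component of the electric field separately, so we consider one component $E$.

The sensor is a smooth two-sided surface $\beta\subset\Omega$ with a real weight $\alpha\in C_c^\infty(\beta)$. The source is a smooth two-sided surface $\Sigma$ with a real profile $\psi\in C_c^\infty(\Sigma)$. We always assume
$$\ell\equiv\operatorname{dist}(\operatorname{supp}\psi,\operatorname{supp}\alpha)>0.$$
The field starts from rest and is driven by a signal $x$ in one of two ways.

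* **(B)** $\Sigma$ is an open part of $\partial\Omega$, $\ \ddot E=\Delta E$, and $E|_{\partial\Omega}=x(t)\psi$.
* **(S)** $\Sigma\subset\Omega$, $\ \ddot E-\Delta E=\dot x(t)\,\psi\,d\sigma$, and $E|_{\partial\Omega}=0$.

Model (B) is the boundary source of [1, §3.2]. Model (S) is the wave equation of [1, §2.2] with the current concentrated on a sheet and the charge term omitted. In both cases the output is
$$dy=\Big(\int_\beta\alpha E\,d\sigma\Big)dt+dW,\qquad0\le t\le T, \tag{2}$$
where $W$ is a standard Brownian motion.

Let $e_k$ be real orthonormal Dirichlet eigenfunctions, $-\Delta e_k=\omega_k^2e_k$. Put $c_k=\int_\beta\alpha e_k\,d\sigma$ and
$$b_k=-\omega_k^{-1}\int_\Sigma\psi\,\partial_ne_k\,d\sigma\ \text{ in (B)},\qquad b_k=\int_\Sigma\psi e_k\,d\sigma\ \text{ in (S)}.$$
The *modal measure* is the real measure
$$m=\tfrac12\sum_kb_kc_k(\delta_{\omega_k}\mp\delta_{-\omega_k}),$$
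with the minus sign in (B) and the plus sign in (S). Let $N(\Lambda)$ be the number of its atoms in $[-\Lambda,\Lambda]$. By Weyl's law, $N(\Lambda)\le K\Lambda^3$.

Part (a) of the next result is a bound of Kuznecov type, known on closed manifolds [7]. We give a direct proof.

**Theorem 2.1** (a) $|m|([\omega,\omega+1])\le K$ for all real $\omega$.

(b) The distribution $h=\hat m$ vanishes on $(-\ell,\ell)$. Let $h_+$ be its part on $[\ell,\infty)$. The sensor reading is $ih_+*x$ in (B) and $h_+*x$ in (S).

**Proof.** Let $\tau$ be the signed distance from $\beta$. Let $\tilde\alpha$ be a smooth extension of $\alpha$ supported in a thin neighborhood of $\operatorname{supp}\alpha$. For $\omega\ge1$ put $w=1_{\tau>0}\,\tilde\alpha\sin(\omega\tau)/\omega$. Since $|\nabla\tau|=1$,
$$(\Delta+\omega^2)w=\alpha\,d\sigma+g,\qquad\|g\|_{L_2}\le K,\quad\|w\|_{L_2}\le K/\omega.$$
Pairing with $e_k$ gives
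$$c_k=(\omega^2-\omega_k^2)(w,e_k)-(g,e_k). \tag{3}$$
The same construction applies to $b_k$ in (S).

In (B) take $w=\tilde\psi\cos(\omega\tau)/\omega$, with $\tau$ the distance from $\Sigma$, and put $g=(\Delta+\omega^2)w$. The same norm bounds hold, and Green's formula gives
$$\omega_kb_k/\omega=(g,e_k)-(\omega^2-\omega_k^2)(w,e_k). \tag{4}$$
Bessel's inequality now yields $\sum_{|\omega_k-\omega|\le1}(b_k^2+c_k^2)\le K$, which proves (a).

Next use (3) and (4) with $\omega=1$. They express $h$ as a finite combination of time derivatives of functions
$$\sum_k(f_1,e_k)(f_2,e_k)\frac{\sin\omega_kt}{\omega_k},$$
where $f_1,f_2\in L_2(\Omega)$ are supported as close as we please to the two antennas. By finite speed of propagation, $h=0$ on $(-\ell,\ell)$.

For $x\in C_c^\infty(R)$ the reading is the convolution of $x$ with a distribution. This distribution vanishes for $t<\ell$, again by finite speed. After the source is switched off, the field is the free wave with coefficients $b_k\int\sin\omega_k(t-s)\,x(s)ds$ in (B), and with cosines in (S). So for $t>0$ the distribution equals $ih$ or $h$ respectively. $\bullet$

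### 2.2 The Transfer Function

Let $F_T$ denote convolution with $h_+$ on $L_2(0,T)$. Neither complexification nor the factor $i$ affects $n(u,F_T)$, so we identify $F_T$ with the channel operator. For $\operatorname{Im}z>0$ put
$$R(z)=i\int h_+(t)e^{izt}dt.$$

**Theorem 2.2** The function $R$ extends meromorphically to the plane and is real on the real axis away from the atoms of $m$. For $\operatorname{Im}z>0$ we have $|R(z)|\le K(1+1/\operatorname{Im}z)$. For all integers $j$, all $\epsilon\ge0$ and all $u>0$,
$$\big|\{\omega\in[j,j+1]:|R(\omega+i\epsilon)|>u\}\big|\le K/u. \tag{5}$$
Moreover $\|F_T\|\le KT$.

**Proof.** Let $\chi$ be a smooth step from $0$ to $1$ with $\chi'$ supported in $(-\ell,\ell)$. Put $\theta(\zeta)=\int\chi'(t)e^{i\zeta t}dt$. Since $h_+=\chi h$,
$$R(z)=\int\frac{\theta(z-\omega)}{\omega-z}\,dm(\omega).$$
The function $\theta$ is entire and decays rapidly in horizontal strips. Choosing $\chi'$ even makes it real on the real axis, which proves the first assertion.

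Now choose $\chi'$ supported in $(0,\ell)$. Then $|\theta(\zeta)|\le K/(1+|\zeta|)$ and $|\theta(\zeta)-1|\le K|\zeta|$ for $\operatorname{Im}\zeta\ge0$. By Theorem 2.1(a),
$$R(z)=\int_{[j-1,j+2]}\frac{dm(\omega)}{\omega-z}+O(1),\qquad j\le\operatorname{Re}z\le j+1,\quad\operatorname{Im}z\ge0.$$
This gives the bound on $|R|$. It also gives (5), by Kolmogorov's weak type inequality for the Cauchy transform of a finite measure.

Finally, $e^{-t/T}F_Te^{t/T}$ is a compression of the Fourier multiplier $-iR(\cdot+i/T)$. Hence $\|F_T\|\le KT$. $\bullet$

## 3 Formulation of the Communication Problem

### 3.1 Capacity and Singular Values

For a bounded operator $F$, let $C(F,\mathcal E)$ be the supremum of the mutual information, in nats, between $x$ and $y$. Here $dy=(Fx)dt+dW$, and $x$ is independent of $W$ with $\mathbb E\|x\|^2\le\mathcal E$. For a fixed power $r>0$, the capacity of (2) is
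$$C(T)\equiv C(F_T,rT).$$
Thus we maximize over the whole class of sources denoted $S_r$ in [1]. Define
$$J(\lambda,F)=\int_\lambda^\infty n(u,F)\frac{du}u,\qquad\mathcal E(\lambda,F)=2\int_\lambda^\infty n(u,F)\frac{du}{u^3}.$$
We need water-filling [2] in a form that allows noncompact $F$.

**Lemma 3.1** (a) $C(F,\mathcal E)\le J(\lambda,F)+\lambda^2\mathcal E/2$.

(b) If $n(\lambda,F)<\infty$, then $C(F,\mathcal E(\lambda,F))=J(\lambda,F)$.

(c) If $1\le X\le\min\{J(\lambda,F),\lambda^2\mathcal E\}$, then $C(F,\mathcal E)\ge X/5$.

**Proof.** For (a) we may assume $J(\lambda,F)<\infty$. Then $n(\lambda',F)<\infty$ for every $\lambda'>\lambda$, so by letting $\lambda'\downarrow\lambda$ it suffices to treat the case $n(\lambda,F)<\infty$.

The channel then splits into scalar channels with gains $s_j>\lambda$ and a remainder of norm at most $\lambda$, all with independent noises. If these receive energies $\mathcal E_j$ and $\mathcal E'$, the information is at most
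$$\sum_j\tfrac12\log(1+s_j^2\mathcal E_j)+\tfrac12\lambda^2\mathcal E'.$$
The last term comes from Duncan's formula [8]. The expression $\log(1+s_j^2\mathcal E_j)-\lambda^2\mathcal E_j$ is largest at $\mathcal E_j=\lambda^{-2}-s_j^{-2}$, and these values sum to $\mathcal E(\lambda,F)$. Hence
$$C(F,\mathcal E)\le J(\lambda,F)+\tfrac12\lambda^2\big(\mathcal E-\mathcal E(\lambda,F)\big).$$
Gaussian inputs with these variances give equality when $\mathcal E=\mathcal E(\lambda,F)$. This proves (a) and (b).

For (c), suppose first that $n(\lambda,F)\ge\lceil X\rceil$. Use Gaussian inputs of variance $1/(2\lambda^2)$ in $\lceil X\rceil$ orthogonal directions of the corresponding spectral subspace. They carry information at least $\frac X2\log\frac32\ge X/5$. Otherwise $n(\lambda,F)<X$, and variance $\lambda^{-2}$ in every direction of that subspace gives at least $J(\lambda,F)$. Both inputs have energy at most $\mathcal E$. $\bullet$

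For a finite real measure $m'$, let $F[m']$ be the operator on $L_2(0,T)$ with kernel $1_{s<t}\,\widehat{m'}(t-s)$.

**Lemma 3.2** Suppose $F=F[m']+G+B$ and $\lambda\ge\|B\|$, $\lambda>0$. Then
$$n(3\lambda,F)\le\frac{KT\|m'\|}\lambda+\frac{\|G\|_2^2}{\lambda^2},\qquad C(F,rT)\le K\Big(\frac{T\|m'\|}\lambda+\frac{\|G\|_2^2}{\lambda^2}+\lambda^2T\Big).$$

**Proof.** Krein's theorem [9, Ch. III] states that a compact quasinilpotent operator $V$ satisfies $n(\lambda,V)\le K\operatorname{tr}|V+V^*|/\lambda$, with an absolute constant $K$. For $V=F[m']$, the operator $V+V^*$ has kernel $\widehat{m'}(t-s)$, so its trace norm is at most $T\|m'\|$. Now apply (1) and Lemma 3.1(a). $\bullet$

Hilbert–Schmidt norms will be estimated with Gallagher's mean value inequality [10]. For an interval $I$ of length $X$,
$$\int_I|\widehat{m'}|^2dt\le KX\sum_{j\in Z}|m'|\big([j/X,(j+1)/X)\big)^2. \tag{6}$$
It follows by majorizing $1_I$ by a function whose Fourier transform is supported in $[-1/X,1/X]$.

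### 3.2 Facing Antennas

Suppose $\psi,\alpha\ge0$. Call $\xi_1\in\beta$ a *contact point* if there is $\xi_0\in\Sigma$ such that
$$|\xi_1-\xi_0|=\ell,\qquad\psi(\xi_0)\alpha(\xi_1)>0,\qquad(\xi_0,\xi_1]\subset\Omega.$$
We call the antennas **facing** if their profiles are nonnegative and a contact point exists. We call them **parallel** if, in addition, the contact points have positive area.

For example, a positive profile on the whole wall of a smooth cavity faces every closed sensor of positive weight. Concentric spheres with constant positive profiles are parallel when the shell between them lies in $\Omega$.

Put
$$M(\Lambda)=\int_{-\Lambda}^\Lambda|\operatorname{Im}R(\omega+i)|\,d\omega.$$

**Theorem 3.3** For large $\Lambda$, facing antennas satisfy $M(\Lambda)\ge c\log\Lambda$, and parallel antennas satisfy $M(\Lambda)\ge c\Lambda$.

**Proof.** Let $s$ be large and let $e^{st}U_s$ be the field produced by $x=e^{st}$. Then $U_s\ge0$ and $(s^2-\Delta)U_s\ge0$ in $\Omega$, and
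$$|R(is)|=\int_\beta\alpha U_s\,d\sigma.$$

Fix $\xi_0,\xi_1$ as above. On $\Sigma$ near $\xi_0$ we have $U_s\ge c$. In (B) this is the boundary condition. In (S) we have $U_s=s(s^2-\Delta)^{-1}(\psi\,d\sigma)$. By the maximum principle, the Green function near $\xi_0$ differs from the free one by $O(e^{-cs})$. It therefore exceeds $c/|\xi-\xi'|$ for $|\xi-\xi'|\le1/s$, and integration over $\Sigma$ gives the claim.

Take coordinates $(\xi',\tau)\in R^2\times R$ with $\xi_0=(0,0)$ and $\xi_1=(0,\ell)$. The segment is normal to both surfaces. So near its ends they are graphs $\tau=O(|\xi'|^2)$ and $\tau=\ell+O(|\xi'|^2)$.

Fix $\ell'$ slightly larger than $\ell$. Consider the part of the tube $|\xi'|<s^{-1/2}$ that lies between the first graph and the plane $\tau=\ell'$. For large $s$ it is contained in $\Omega$. With $j_0$ the first zero of the Bessel function $J_0$, put
$$v=J_0(j_0s^{1/2}|\xi'|)\big(e^{-\kappa\tau}-e^{-\kappa(2\ell'-\tau)}\big),\qquad\kappa^2=s^2+j_0^2s.$$
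Then $\Delta v=s^2v$. The function $v$ vanishes on the side and the top of the tube, and is at most $K$ on the bottom. The maximum principle gives $U_s\ge cv$.

Since $\kappa=s+O(1)$, it follows that $U_s\ge ce^{-s\ell}$ on a neighborhood of $\xi_1$ in $\beta$ of area at least $c/s$. Consequently, for large $s$,
$$|R(is)|\ge cs^{-1}e^{-s\ell}\ \text{ (facing)},\qquad|R(is)|\ge ce^{-s\ell}\ \text{ (parallel)}. \tag{7}$$
The second bound follows from Fatou's lemma on the set of contact points.

Since $h(-t)=\overline{h(t)}$, we have $\int h(t)e^{-|t|}e^{i\omega t}dt=2\operatorname{Im}R(\omega+i)$. Choose a smooth $\phi$ with $\int\phi=0$, equal to $0$ for $t\le-2$ and to $e^{-t}$ for $t\ge-1$. For large $s$, the pairing of $he^{-|t|}$ with $\phi(s(t-\ell))$ is $-ie^{s\ell}R(i(s+1))$. By Parseval's formula,
$$se^{s\ell}|R(i(s+1))|\le K\int\min\Big\{\frac{|\omega|}s,\frac{s^4}{\omega^4}\Big\}|\operatorname{Im}R(\omega+i)|\,d\omega. \tag{8}$$
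The range $|\omega|>\Lambda$ contributes at most $Ks^4/\Lambda^3$.

For facing antennas the left side of (8) is at least $c$. Sum over the large powers of two $s\le\Lambda^{1/2}$. The weights in (8) have a bounded sum, so $c\log\Lambda\le KM(\Lambda)+K$.

For parallel antennas take $s=\epsilon\Lambda$. Then $c\epsilon\Lambda\le KM(\Lambda)+K\epsilon^4\Lambda$, and a small fixed $\epsilon$ completes the proof. $\bullet$

## 4 Channel Capacity

For $\Lambda\ge1$, let
$$D(\Lambda,u)=\big|\{\omega\in[-\Lambda,\Lambda]:|R(\omega)|>u\}\big|$$
be the bandwidth on which the gain exceeds $u$. By (5), $D(\Lambda,u)\le K\Lambda/u$.

The first lemma is a lower bound of Szegő type with an explicit error. It uses the familiar comparison of a convolution operator with a periodic one.

**Lemma 4.1** There is $\lambda_0$ such that, for $u\ge\lambda_0$,
$$n(u/2,F_T)\ge\frac T{2\pi}D(\Lambda,u)-N(2\Lambda).$$

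**Proof.** Let $\nu,\nu'$ run over the points of $\nu_0+(2\pi/T)Z$ in $[-\Lambda,\Lambda]$, with $\nu_0$ chosen so that none is an atom of $m$. The functions $f_\nu=T^{-1/2}e^{-i\nu t}$ are orthonormal, and
$$i(F_Tf_\nu,f_{\nu'})=R(\nu)\delta_{\nu\nu'}+\frac iT\int\frac{1-e^{-i(\omega-\nu_0)T}}{(\omega-\nu)(\omega-\nu')}\,dm(\omega). \tag{9}$$
For a finite measure this is a direct integration. In general, apply it to $m^\Gamma$ and let $\Gamma\to\infty$. This is legitimate because $h_+$ is then replaced by $h_+*\eta_\Gamma$ and $R(\nu)$ by $\hat\eta(\nu/\Gamma)R(\nu)$, and the integral in (9) converges absolutely.

Each atom contributes a matrix of rank at most one to the integral. So the atoms with $|\omega|\le2\Lambda$ contribute rank at most $N(2\Lambda)$. The others contribute a matrix of norm at most
$$\frac2T\int_{|\omega|>2\Lambda}\sum_\nu\frac{d|m|(\omega)}{(\omega-\nu)^2}\le K\Lambda\int_{|\omega|>2\Lambda}\frac{d|m|(\omega)}{\omega^2}\le K.$$
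For $u\ge2K$ we conclude that
$$n(u/2,F_T)\ge\#\{\nu:|R(\nu)|>u\}-N(2\Lambda).$$
Now average over $\nu_0\in[0,2\pi/T)$. $\bullet$

The second lemma uses the absence of losses, through the fact that $R$ is real on the real axis.

**Lemma 4.2** After increasing $\lambda_0$, we have for all $\lambda\ge\lambda_0$
$$\int_\lambda^\infty D(2\Lambda,u)\frac{du}u\ge\frac{M(\Lambda)-K}{4\lambda}.$$

**Proof.** Let $\mathcal G(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$, extended by zero to the segment. It is subharmonic in the plane and satisfies
$$\operatorname{arsinh}|\operatorname{Im}\zeta|\le\mathcal G(\zeta)\le\log(1+2|\zeta|).$$
For real $\zeta$ it is at most $\log^+(2|\zeta|)$.

Take $\lambda\ge\sup|R(\cdot+i)|$ and put $f=\mathcal G(R/2\lambda)$. Then, for real $\omega$,
$$f(\omega+i)\ge\frac{|\operatorname{Im}R(\omega+i)|}{4\lambda},\qquad f(\omega)\le\log^+\frac{|R(\omega)|}\lambda.$$
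The function $f$ is subharmonic and bounded in each half plane $\operatorname{Im}z>\epsilon>0$. It is therefore dominated there by its Poisson integral. By (5), the functions $f(\cdot+i\epsilon)$ are bounded in $L_2(j,j+1)$ uniformly in $j$ and $\epsilon$. So we may let $\epsilon\to0$ and obtain
$$\frac{|\operatorname{Im}R(\omega_0+i)|}{4\lambda}\le\frac1\pi\int\frac{\log^+(|R(\omega)|/\lambda)}{1+(\omega-\omega_0)^2}\,d\omega.$$

Integrate over $|\omega_0|\le\Lambda$. The range $|\omega|\le2\Lambda$ contributes at most the integral in the statement. In the remaining range the integrated Poisson kernel is at most $K\Lambda/\omega^2$, and (5) gives $\int_j^{j+1}\log^+(|R|/\lambda)\,d\omega\le K/\lambda$. So that range contributes at most $K/\lambda$. $\bullet$

**Theorem 4.3** In either model (B) or (S), the following hold for large $T$.

(a) $C(T)\le KT^3$.

(b) If the antennas are facing, then $C(T)\ge cT(\log T)^{2/3}$.

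(c) If they are parallel and $N(\Lambda)\le K\Lambda^d$ with $1\le d\le3$, then $C(T)\ge cT^{3d/(3d-2)}$. In particular, parallel antennas always satisfy $C(T)\ge cT^{9/7}$.

**Proof.** Part (a) follows from Theorem 2.2 and Lemma 3.1(a) with $\lambda=KT$.

Let $M$ be a large number with $M\le M(\Lambda)$, and put $\lambda=M^{1/3}$. By Lemma 4.2,
$$\int_\lambda^\infty D(2\Lambda,u)\frac{du}u\ge\frac M{8\lambda}.$$
Write $D(2\Lambda,u)\le K_1\Lambda/u$ and put $Q=16K_1\Lambda/M$. These two bounds imply $Q\ge2$, and the range $u>Q\lambda$ contributes at most $M/(16\lambda)$ to the integral. Integrating Lemma 4.1, with $2\Lambda$ in place of $\Lambda$, over $\lambda\le u\le Q\lambda$ gives
$$J(\lambda/2,F_T)\ge\frac{TM^{2/3}}{32\pi}-N(4\Lambda)\log Q.$$
Also $(\lambda/2)^2rT=rTM^{2/3}/4$. Thus Lemma 3.1(c) shows that
$$C(T)\ge cTM^{2/3}\qquad\text{whenever}\qquad N(4\Lambda)\log Q\le\frac{TM^{2/3}}{64\pi}. \tag{10}$$

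For (b), take $\Lambda=T^{1/4}$ and $M=c\log\Lambda$, as Theorem 3.3 allows. Then $N(4\Lambda)\log Q=O(T^{3/4}\log T)$, so (10) applies.

For (c), take $M=c\Lambda$, so that $Q$ is constant. The condition in (10) holds for $\Lambda=\epsilon T^{3/(3d-2)}$ with a small fixed $\epsilon$. Then $TM^{2/3}$ has the stated order. $\bullet$

Following [1, §3.3], we may also add noise at the source. Let $C_q(T)$ be the capacity when $x$ is replaced by $x+\sqrt q\,\dot W^o$, where $q>0$ and $W^o$ is an independent standard Brownian motion. The rate then becomes finite, and it is the same as if the receiver observed the noisy source directly.

**Theorem 4.4** For facing antennas, $\lim_{T\to\infty}C_q(T)/T=r/(2q)$.

**Proof.** We first show that $D(\infty,\lambda)=\infty$ for every $\lambda$. Otherwise it is finite for some $\lambda\ge\lambda_0$. Since $R$ is finite almost everywhere, $D(\infty,u)\to0$ as $u\to\infty$. Then
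$$\int_\lambda^\infty D(2\Lambda,u)\frac{du}u\le\int_\lambda^\Lambda D(\infty,u)\frac{du}u+K=o(\log\Lambda),$$
contrary to Lemma 4.2 and Theorem 3.3. Lemma 4.1 now gives $n(\lambda,F_T)/T\to\infty$ for every $\lambda$.

The total noise has covariance $I+qF_TF_T^*$. After whitening, the channel operator $\tilde F$ satisfies
$$\tilde F^*\tilde F=F_T^*F_T(I+qF_T^*F_T)^{-1}.$$
Hence $\|\tilde F\|^2\le1/q$ and $C_q(T)\le rT/(2q)$.

Fix $\lambda$ and $X$. For large $T$ we can divide the energy equally among $k=\lceil XT\rceil$ orthogonal directions in the spectral subspace $|F_T|>\lambda$. This gives
$$C_q(T)\ge\frac k2\log\Big(1+\frac{rT}k\,\frac{\lambda^2}{1+q\lambda^2}\Big).$$
Divide by $T$, and let $T$, $X$ and $\lambda$ tend to infinity in this order. $\bullet$

## 5 Exact Growth Laws

### 5.1 The Fastest and the Slowest Growth

**Theorem 5.1** (a) Let $\Omega$ be a ball, and let $\Sigma,\beta$ be distinct spheres concentric with it, with constant positive profiles. The choice $\Sigma=\partial\Omega$ is allowed. Then $C(T)\asymp T^3$.

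(b) In model (B), let $\Omega=(0,\pi)^3$ and let $\psi\ge0$ be supported in the open face $\xi_3=0$. Let $\beta\subset\Omega$ be a sphere, with $\alpha=1$, whose center lies above a point where $\psi>0$. Then $C(T)\asymp T(\log T)^{2/3}$.

**Proof.** In (a) the antennas are parallel and couple only to radial modes, so $N(\Lambda)\le K\Lambda$. Apply Theorem 4.3 with $d=1$.

In (b) the antennas are facing, so only the upper bound is needed. The modes are products of sines, indexed by positive integers $k=(k_1,k_2,k_3)$. Since $\psi$ is smooth, $|b_k|\le K(k_1+k_2)^{-5}$. The mean value formula
$$\int_{|\xi-\xi_*|=a}e_k\,d\sigma=4\pi a\,e_k(\xi_*)\frac{\sin a\omega_k}{\omega_k} \tag{11}$$
gives $|c_k|\le K/\omega_k$. For fixed $k_1,k_2$, a unit interval contains at most $K(k_1+k_2)$ frequencies. Therefore
$$|m|([j,j+1])\le\frac K{1+|j|}.$$

Let $m'$ be the restriction of $m$ to $[-T,T]$, so that $\|m'\|\le K\log T$. By (6), the integral of $|\widehat{m-m'}|^2$ over any unit interval is at most $K/T$. Hence $G=F_T-F[m']$ satisfies $\|G\|_2^2\le KT$. Apply Lemma 3.2 with $\lambda=(\log T)^{1/3}$. $\bullet$

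**Remark 5.2** Some geometric hypothesis is needed in Theorem 4.3(b). In Theorem 5.1(b), replace the sphere by a smoothly weighted patch in a plane $\xi_1=\text{const}$. Then $c_k$ decays rapidly in $(k_2,k_3)$, so $\|m\|<\infty$, and Lemma 3.2 gives $C(T)\le KT$.

### 5.2 Concentric Spheres in a Box

Fix $0<a<b$ and consider model (S) with
$$\Omega=\prod_{i=1}^3(-L_i/2,L_i/2),\quad L_i>2b,\qquad\Sigma=\{|\xi|=a\},\quad\beta=\{|\xi|=b\}.$$
Take $\psi=1/(4\pi a)$ and $\alpha=1/(4\pi b)$. Put $\Theta(\omega)=\sin a\omega\,\sin b\omega$, and let $\langle\cdot\rangle$ denote the mean of an almost periodic function.

**Theorem 5.3** (a) If $\Omega$ is a cube, then $C(T)=T^{3/2+o(1)}$.

(b) For almost every $(L_1,L_2,L_3)$ and every $r>0$,
$$\lim_{T\to\infty}\frac{C(T)}{T^{9/7}}=\frac23A^{4/7}\Big(\frac{7r}4\Big)^{3/7},\qquad A=\frac{(2\sqrt2-1)\,\zeta(3/2)}{3\pi^{7/2}}\,\frac{\langle|\Theta|^{3/2}\rangle}{|\Omega|^{1/2}}.$$

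The proof uses modes at low frequencies and mirror images at high frequencies. By (11),
$$m=\sum_km_k(\delta_{\omega_k}+\delta_{-\omega_k}),\qquad m_k=\frac{4\Theta(\omega_k)}{|\Omega|\,\omega_k^2},\qquad\omega_k^2=\pi^2\sum_i\frac{k_i^2}{L_i^2}, \tag{12}$$
where $k$ runs over triples of positive odd integers.

The images of the source are centered at the points $(p_iL_i)$, $p\in Z^3$. They have signs $\varepsilon_p=(-1)^{p_1+p_2+p_3}$ and lie at distances $\rho_p=(\sum p_i^2L_i^2)^{1/2}$. Averaging the free Green function over the two spheres gives
$$\int h_+e^{-st}dt=\frac{e^{-sb}\sinh sa}{4\pi}+\frac{\sinh sa\,\sinh sb}{4\pi s}\sum_{p\ne0}\varepsilon_p\frac{e^{-s\rho_p}}{\rho_p}.$$
Thus
$$h_+=\frac{\delta_{b-a}-\delta_{b+a}}{8\pi}+\sum_{p\ne0}\frac{\varepsilon_p}{\rho_p}w(t-\rho_p),\qquad w=\frac{1_{[-b-a,-b+a]}-1_{[b-a,b+a]}}{16\pi}.$$
For large $\Gamma$, subtracting $h_+*\eta_\Gamma$ gives
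$$F_T=F[m^\Gamma]+G+B,\qquad\|B\|\le K,\qquad\|G\|_2^2\le T\int_0^T|g|^2dt. \tag{13}$$
Here $B$ comes from the two point masses, and $G$ is convolution with
$$g(t)=\sum_{p\ne0}\frac{\varepsilon_p}{\rho_p}w_\Gamma(t-\rho_p),\qquad w_\Gamma=w-w*\eta_\Gamma.$$

**Proof of Theorem 5.3(a).** In a cube of side $L$ the frequencies have the form $\pi\sqrt j/L$ with $j$ an integer. So $N(\Lambda)\le K\Lambda^2$, and Theorem 4.3(c) gives $C(T)\ge cT^{3/2}$.

For the upper bound take $\Gamma=T$ and fix $\epsilon>0$. An integer $j$ has $O(j^{1/2+\epsilon})$ representations as a sum of three squares. The distinct distances $L\sqrt j\le KT$ are $c/T$ separated. The function $w_T$ is bounded and supported in four intervals of length $2/T$. Hence
$$\int_0^T|g|^2dt\le\frac KT\sum_{j\le KT^2}j^{2\epsilon}\le KT^{1+4\epsilon}.$$
An interval of length $1/T$ near $\pi\sqrt j/L$ contains at most $K(1+\sqrt j/T)$ atoms of $m$. So by (6) and the Cauchy–Schwarz inequality,
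$$\int_0^T|\widehat{m^T}|^2dt\le KT\sum_j\Big(1+\frac{\sqrt j}T\Big)j^{-1+2\epsilon}\Big|\hat\eta\Big(\frac{\pi\sqrt j}{LT}\Big)\Big|^2\le KT^{1+4\epsilon}.$$
Therefore $\|F_T-B\|_2^2\le KT^{2+4\epsilon}$. Lemma 3.2, with $m'=0$ and $\lambda=T^{1/4}$, gives $C(T)\le KT^{3/2+4\epsilon}$. $\bullet$

For (b) we average over the side lengths, as Sarnak [11] did for eigenvalue spacings of flat tori. Much finer spacing results for three-dimensional tori are in [12], but upper bounds suffice here.

For $S$ a power of two, put
$$\Gamma=S^{4/9},\qquad\gamma=S^{-20/21}.$$
Call $k$ *crowded* if $|\omega_k-\omega_{k'}|\le\gamma$ for some $k'\ne k$ in (12).

**Lemma 5.4** For almost every box, as $S\to\infty$,
$$\int_0^S|g|^2dt=o(S^{4/7}),\qquad\sum_{k\text{ crowded}}|m_k\,\hat\eta(\omega_k/\Gamma)|=o(S^{3/7}).$$

**Proof.** Let $\mathbb E$ denote integration in $z=(L_1^2,L_2^2,L_3^2)$ against a nonnegative smooth weight with compact support in $(4b^2,\infty)^3$. We show that the two expressions have expectations $O(S^{5/9})$ and $O(S^{8/21}\log^3S)$. After division by $S^{4/7}$ and $S^{3/7}$ these are summable over powers of two, which proves the lemma.

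For $p,p'\in Z^3$ put $v=(p_i^2-p_i'^2)_{i=1}^3$. For $P\ge1$,
$$\#\{(p,p'):|p|,|p'|\le KP,\ |v|\le V\}\le K(P+V\log2P)^3. \tag{14}$$
Indeed, in each coordinate either $p_i=\pm p_i'$, or $p_i-p_i'$ and $p_i+p_i'$ are nonzero integers of size $O(P)$ whose product is at most $V$ in modulus.

*The images.* Let $P\le|p|,|p'|<2P$ and put
$$\varphi(z)=\rho_p-\rho_{p'}=\frac{z\cdot v}{\rho_p+\rho_{p'}}.$$
All derivatives of $\varphi$ are $O(|v|/P)$. By homogeneity, $\varphi=2z\cdot\nabla\varphi$. Since $v=\nabla((\rho_p+\rho_{p'})\varphi)$, it follows that $|\nabla\varphi|\ge c|v|/P$. Four integrations by parts give
$$\Big|\mathbb E\frac{e^{i\omega\varphi}}{\rho_p\rho_{p'}}\Big|\le KP^{-2}\Big(1+\frac{|\omega||v|}P\Big)^{-4}.$$
If $|\omega|\ge\log2P$, then by (14) at most $K(2^jP)^3$ pairs have $|v|\le2^jP/|\omega|$. Summing over $j\ge0$, we obtain
$$\mathbb E\Big|\sum_{P\le|p|<2P}\frac{\varepsilon_p}{\rho_p}e^{i\omega\rho_p}\Big|^2\le KP.$$

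Only the dyadic shells with $P\le KS$ affect $g$ on $[0,S]$. Let $Z(\omega)$ be the exponential sum over these shells. By Minkowski's inequality, $\mathbb E|Z(\omega)|^2\le KS$ for $|\omega|\ge\Gamma^{1/2}$ and large $S$. For all $\omega$ we have
$$|Z(\omega)|\le KS^2,\qquad|\hat w_\Gamma(\omega)|\le K|\omega|^{-1}\min\{1,|\omega/\Gamma|^{20}\}.$$
Plancherel's formula gives
$$\mathbb E\int_0^S|g|^2dt\le KS/\Gamma+KS^4\Gamma^{-20}\le KS^{5/9}.$$

*The modes.* Suppose $P\le|k|<2P$, $k'\ne k$ and $|\omega_k-\omega_{k'}|\le\gamma$. Then $|k'|\le KP$. The vector $v=(k_i^2-k_i'^2)$ is nonzero and satisfies $|\sum v_i/z_i|\le K\gamma P$. The set of such $z$ has weighted measure at most $K\gamma P/|v|$.

By (14), summed over dyadic $V\le KP^2$, the sum of $1/|v|$ over all these pairs is at most $KP^4\log^32P$. So the expected number of crowded $k$ in the shell is at most $K\gamma P^5\log^32P$. Each has weight at most $KP^{-2}(1+P/\Gamma)^{-10}$. Summing over dyadic $P$ gives
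$$K\gamma\Gamma^3\log^3S=KS^{8/21}\log^3S.\qquad\bullet$$

**Proof of Theorem 5.3(b).** Fix a box for which Lemma 5.4 holds. Given $T$, choose the power of two $S$ with $S/2<T\le S$. Put $\Lambda=T^{3/7}$ and $\lambda=T^{1/7}$, so that
$$T/\lambda=\Lambda^2,\qquad T\Lambda/\lambda=T^2/(\Lambda\lambda^2)=\Lambda^3=T^{9/7}.$$
We shall prove that, for every $u>0$,
$$n(u\lambda,F_T)/\Lambda^3\longrightarrow Au^{-3/2}. \tag{15}$$

*Step 1: removing low and crowded modes.* Fix $\epsilon\in(0,1]$. Below, $K$ does not depend on $\epsilon$, and $T$ is large depending on $\epsilon$. Write $m^\Gamma=m'+m''$, where $m'$ consists of the crowded modes and those with $\omega_k\le\epsilon\Lambda$. Then $m''=\sum_\nu\mu_\nu\delta_\nu$, where the frequencies $\nu$ are $\gamma$ separated. By (12), (13) and Lemma 5.4,
$$\|m'\|\le K\epsilon\Lambda,\qquad\sum_\nu\mu_\nu^2\le\frac K{\epsilon\Lambda},\qquad\|G\|_2^2=o(T^2/\Lambda).$$
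By (6), the mean of $|\widehat{m''}|^2$ over any interval of length $1/\gamma=o(T)$ is at most $K/(\epsilon\Lambda)$. In particular $\|F[m'']\|_2^2\le KT^2/(\epsilon\Lambda)$.

Take $\epsilon=1$ for the moment. For each $u_0>0$ and all large $T$, Lemma 3.2 gives
$$n(u\lambda,F_T)\le K\Lambda^3(u^{-1}+u^{-2}),\qquad u\ge u_0. \tag{16}$$

*Step 2: decoupling the remaining modes.* The kernel $1_{s<t}$ on $(0,1)^2$ has singular values $\tau_j=2/(\pi(2j-1))$, $j\ge1$. Choose an integer $j_\epsilon\ge1/\epsilon$ and real orthonormal systems $\{\phi_j\},\{\chi_j\}$ in $C_c^\infty(0,1)$ such that
$$Y(t,s)=\sum_{j\le j_\epsilon}\tau_j\phi_j(t)\chi_j(s)$$
is within $\epsilon$ of $1_{s<t}$ in $L_2$. Let $F^\circ$ have kernel $\widehat{m''}(t-s)Y(t/T,s/T)$. Then
$$\|F[m'']-F^\circ\|_2^2=T\int_{-T}^T|\widehat{m''}(t)|^2f(t/T)\,dt,$$
where $f\ge0$ is piecewise continuous, is independent of $T$, and has integral at most $\epsilon^2$.

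Use the mean bound of Step 1 on intervals of length $1/\gamma$, together with upper Riemann sums for $f$. The last expression is then at most $K\epsilon T^2/\Lambda$. By Lemma 3.2, for fixed $u$ and large $T$,
$$n(u\lambda,F_T-F^\circ)\le K\epsilon\Lambda^3(u^{-1}+u^{-2}). \tag{17}$$

Put $\phi_{\nu j}(t)=T^{-1/2}e^{-i\nu t}\phi_j(t/T)$, and define $\chi_{\nu j}$ in the same way. Then
$$F^\circ=\sum_{\nu,j}T\mu_\nu\tau_j\,(\cdot,\chi_{\nu j})\,\phi_{\nu j}.$$
Within either system, functions with the same $\nu$ are orthonormal. Inner products with $\nu\ne\nu'$ are $O_\epsilon((T|\nu-\nu'|)^{-2})$. By Schur's test, both Gram matrices are $I+O_\epsilon((T\gamma)^{-2})=I+o(1)$ in norm. So the singular values of $F^\circ$ are the numbers $T|\mu_\nu|\tau_j$, arranged in decreasing order, up to factors that tend to one uniformly.

*Step 3: counting.* By the lattice point theorem for ellipsoids [13], the number of $k$ in (12) with $\omega_k\le X$ is
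$$\frac{|\Omega|X^3}{48\pi^2}+O(X^{3/2}).$$
The remainder is $o(X^2)$, so this also gives the asymptotic count in intervals of any fixed length. The function $\Theta$ is uniformly continuous and has a limiting distribution. Therefore the measures $\Lambda^{-3}\sum_k\delta_{(\omega_k/\Lambda,\Theta(\omega_k))}$ converge vaguely to the product of $|\Omega|x^2dx/(16\pi^2)$ on $x>0$ with that distribution. Counting both signs of the frequency, we obtain
$$2\,\#\{k:|m_k|>u\Lambda^{-2}\}\sim A_0u^{-3/2}\Lambda^3,\qquad A_0=\frac{\langle|\Theta|^{3/2}\rangle}{3\pi^2|\Omega|^{1/2}}.$$

Modes with weights of this size have $\omega_k=O(\Lambda)$, and there $\hat\eta(\omega_k/\Gamma)\to1$. By Lemma 5.4 only $o(\Lambda^3)$ of them are crowded. At most $K\epsilon^3\Lambda^3$ of them have $\omega_k\le\epsilon\Lambda$.

Now $T|\mu_\nu|\tau_j>u\lambda$ means $|\mu_\nu|>(u/\tau_j)\Lambda^{-2}$. So every limit point of $n(u\lambda,F^\circ)/\Lambda^3$ lies between
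$$A_0u^{-3/2}\sum_{j\le1/\epsilon}\tau_j^{3/2}-K\epsilon^2\qquad\text{and}\qquad A_0u^{-3/2}\sum_{j\ge1}\tau_j^{3/2}=Au^{-3/2}.$$
For small $u'>0$, use (1) and (17) to compare $n(u\lambda,F_T)$ with $n((u\pm u')\lambda,F^\circ)$. Letting $T\to\infty$, then $\epsilon\to0$, then $u'\to0$ proves (15).

*Step 4: water-filling.* By (15), (16) and dominated convergence,
$$\frac{J(u\lambda,F_T)}{T^{9/7}}\to\frac23Au^{-3/2},\qquad\frac{\mathcal E(u\lambda,F_T)}T\to\frac47Au^{-7/2}.$$
The second limit equals $r$ at $u_*=(4A/7r)^{2/7}$. Apply Lemma 3.1(b) with $u$ on either side of $u_*$, and use the monotonicity of capacity in the energy. This gives $C(T)/T^{9/7}\to\frac23Au_*^{-3/2}$, which is the stated constant. $\bullet$

## 6 Conclusion

With facing antennas, the boundary driven channel of [1] has infinite capacity per unit time. Its capacity lies between the orders $T(\log T)^{2/3}$ and $T^3$, and both are attained by boundary sources. White noise added to the transmitted signal restores a finite rate, which depends on neither the cavity nor the facing antennas.

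These conclusions concern the idealized model, in which the walls are lossless, the sensor does not load the field, and power is the mean square of the signal.

Parallel antennas give at least $T^{9/7}$. We have shown that this exponent is attained by a current sheet. Whether it is attained by a boundary source remains open.
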